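# When Can Penalized Model Averaging Select Predictors in Quantile Regressions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks when an average of quantile regressions, with weights in $[0,1]$, can be consistent and set exactly the redundant coefficients to zero, although the true model need not be a candidate. For a fixed number $p$ of predictors and any candidate set chosen in advance, we obtain a necessary and sufficient condition, under regularity assumptions that allow dependence and misspecification. We then count the candidates required in Gaussian designs. With $p\ge6$ predictors loading on one latent factor, $2p+1$ candidates are necessary and sufficient to recover every coefficient vector with nonzero factor exposure. An adaptive LASSO weight choice achieves this recovery when $p^3/n\to0$, under boundedness and signal strength conditions. With first-order autoregressive correlations, recovering every coefficient vector takes $(1-o(1))2^p$ candidates. In the sparse homoscedastic simulation design of Bao et al. (2023), no choice of weights selects the true model with limiting probability above $1/384$.

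**Keywords:** Candidate models; Model averaging; Omitted variable bias; Quantile regressions; Selection consistency

**JEL Classification:** C21, C52.

## 1 Introduction

Model averaging is a standard response to uncertainty about which predictors belong in a regression. Its weights can be chosen by a Mallows criterion as in Hansen (2007) or, for conditional quantiles, by cross-validation as in Lu and Su (2015). An average is hard to interpret, though, because it ordinarily retains every predictor of every model with positive weight. For this reason Bao et al. (2023), following Sun et al. (2023), added a sparsity penalty on the *averaged coefficients* to a quasi-likelihood criterion, so that weights and predictors would be selected together. Their theorems concern the Kullback-Leibler loss and convergence rates, and do not say which predictors are selected.

There are two established routes to a sparse average. The first is to concentrate the weights. Zhang et al. (2020) showed that a diverging complexity penalty puts all the weight on the smallest correct candidate. This identifies the relevant predictors only if the true model is listed, so covering every possibility takes $2^p-1$ candidates. The second is to combine univariate fits, as in Chen et al. (2018). Chatterjee et al. (2025) proved support recovery for a nonnegative combination of such fits, provided that, among other conditions, each relevant coefficient has the sign of its univariate slope. In related work on prediction, Xu and Zhang (2024) found that vanishing weights on underfitted models affect the optimal loss, while Cui and Yang (2026) studied how much of the gain from all-subset averaging a small candidate set retains.

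However, a more basic question appears not to have been asked: *which candidate sets admit a correctly sparse average at all, and how large must they be?* A penalty can only choose among the averages that exist. Besides dropping every model that contains a predictor, an average can remove it by exact cancellation. The omitted variable biases of underfitted models, given weights of order $n^{-1/2}$, can offset the sampling error of a larger model. Since weights are nonnegative, the directions of these biases are decisive.

We make three contributions. First, for fixed $p$ and under Assumptions 1–3 below, we characterize the candidate sets for which some weight rule is selection consistent. The criterion of Bao et al. (2023), with a counting penalty, succeeds whenever any rule does. The characterization covers both routes above.

Second, we find the best limiting selection probability for nested candidates, when one of them is correct and the smallest has a nonzero limit. It is either one or at most one half. With positively equicorrelated Gaussian predictors and nonnegative coefficients, only about $\sqrt{2d}$ of the $d$ redundant predictors preceding the last relevant one can be removed without admitting later ones.

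Third, we show that in Gaussian designs the required number of candidates depends sharply on the correlations. Under one latent factor, the full, leave-one-out and univariate models handle all supports and sign patterns, provided the response is exposed to the factor. For $p\ge6$ they form the unique smallest such set. Under autoregressive correlations, almost every subset must be listed.

Section 2 sets up the problem, and Section 3 gives the asymptotic theories. Section 4 counts candidate models and allows $p$ to diverge. Section 5 revisits a simulation design, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model Averaging Estimation

### 2.1 Model Framework

Consider stationary observations $(y_i,x_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$, and put $F=\{1,\dots,p\}$. For $A\subseteq F$, let $v_A$ be the corresponding subvector of $v$, and identify $\mathbb R^A$ with the vectors vanishing outside $A$. Up to a term free of $\theta$, the average negative tick-exponential log-likelihood of Komunjer (2005) is
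$$L_n(\theta)=\frac1n\sum_{i=1}^n\rho_\tau\{a(y_i)-a(x_i'\theta)\},\qquad \rho_\tau(u)=u\{\tau-\mathbf 1(u\le0)\},$$
where $0<\tau<1$ and $a$ is increasing and continuously differentiable.

Let $\hat\theta^A$ and $b^A$ minimize $L_n$ and $L=\mathbb EL_n$, respectively, over $\mathbb R^A$. The target is $\theta_0=b^F\neq0$, with support $S$. The predictors in $N=F\setminus S$ are *redundant*. A model $A$ is *correct* if $A\supseteq S$, in which case $b^A=\theta_0$, and *underfitted* otherwise.

The candidate set $\mathcal M$ is a nonrandom collection of $M$ distinct nonempty subsets of $F$. For $w\in\mathcal W=[0,1]^M$, write
$$\hat\theta(w)=\sum_{A\in\mathcal M}w_A\hat\theta^A,\qquad b(w)=\sum_{A\in\mathcal M}w_Ab^A .$$
The vector $e_A$ puts weight one on $A$ and zero elsewhere.

### 2.2 Weight Choice Criterion

With $k=(|A|)_{A\in\mathcal M}$, $\lambda_{n,1}\ge0$ and sparsity penalties $P_{n,j}$, the criterion of Bao et al. (2023) has the form
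$$G_n(w)=nL_n(\hat\theta(w))+\lambda_{n,1}w'k+\sum_{j=1}^pP_{n,j}(|\hat\theta_j(w)|).\tag{1}$$
Let $\hat w$ be a global minimizer over $\mathcal W$.

Our impossibility results apply to every *weight rule*, meaning any random sequence $w_n\in\mathcal W$, even one that uses the unknown parameters. A rule is *consistent* if $\hat\theta(w_n)\to_p\theta_0$. It is *selection consistent* if, in addition,
$$P\{\operatorname{supp}\hat\theta(w_n)=S\}\to1 .$$
We say that $\mathcal M$ *recovers* $\theta_0$ if a selection consistent rule exists.

### 2.3 Elimination Algorithm

For $\mathcal G\subseteq\mathcal M$, let $U(\mathcal G)$ be the set of redundant predictors appearing in its members. Call $\mathcal G$ *balanced* if the nonnegative combinations of the vectors $b^A_{U(\mathcal G)}$, $A\in\mathcal G$, fill $\mathbb R^{U(\mathcal G)}$. This holds automatically when $U(\mathcal G)$ is empty. In words, a balanced collection can cancel any error on the redundant predictors that it introduces.

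**Algorithm 1** (Core of a candidate set)

- **Step 1.** Set $\mathcal G=\mathcal M$.
- **Step 2.** By linear programming, look for a nonzero $u\in\mathbb R^{U(\mathcal G)}$ with $u'b^A\ge0$ for all $A\in\mathcal G$.
- **Step 3.** If one exists, delete every $A$ with $u_A\ne0$ and return to Step 2. Otherwise output the *core* $\mathcal C=\mathcal G$.

**Lemma 1.** *The algorithm stops after at most $|N|$ rounds of deletion. The core is balanced and contains every balanced subcollection of $\mathcal M$.*

**Remark 1.** *If $b^A_N\ge0$ for all candidates, the core consists of the candidates contained in $S$. Repeated use of separating vectors is the facial reduction idea of Borwein and Wolkowicz (1981). Here a model is deleted as soon as $u_A\ne0$, even if $u'b^A=0$, because sampling error can break such a tie.*

### 2.4 Application to Gaussian Designs

A *Gaussian design* has $a(\eta)=\eta$, which corresponds to the asymmetric Laplace density, and i.i.d. observations
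$$y_i=x_i'\theta_0+\varepsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad\varepsilon_i\sim N(0,\sigma^2),$$
with $\Sigma$ positive definite, $\sigma>0$, and $\varepsilon_i$ independent of $x_i$. No intercept is fitted. Put $\|v\|_\Sigma^2=v'\Sigma v$. By symmetry, for every $\tau$,
$$L(\theta)=(2\pi)^{-1/2}\big(\sigma^2+\|\theta-\theta_0\|_\Sigma^2\big)^{1/2},\qquad b^A_A=\Sigma_{AA}^{-1}\Sigma_{AF}\theta_0.\tag{2}$$
If $\Sigma$ is proportional to $\operatorname{diag}(\delta_1,\dots,\delta_p)+\mathbf 1\mathbf 1'$, this gives
$$b^A_j=\theta_{0j}+\frac{\kappa_A}{\delta_j}\quad(j\in A),\qquad\kappa_A=\frac{\sum_{l\notin A}\theta_{0l}}{1+\sum_{l\in A}\delta_l^{-1}}.\tag{3}$$

## 3 Asymptotic Theories

Except in Theorem 6, limits as $n\to\infty$ are taken with $p$ fixed. Define
$$\psi_i(\theta)=a'(x_i'\theta)x_i\{\tau-\mathbf 1(y_i\le x_i'\theta)\},\qquad g_n(\theta)=n^{-1/2}\sum_{i=1}^n\{\psi_i(\theta)-\mathbb E\psi_i(\theta)\}.$$

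**Assumption 1.** *For each $A\in\mathcal M\cup\{F\}$, $b^A$ is unique and $\sqrt n(\hat\theta^A-b^A)_A=H_A^{-1}g_n(b^A)_A+o_p(1)$ with $H_A$ positive definite.*

**Assumption 2.** *The vectors $g_n(\beta)$, stacked over the distinct values $\beta$ of these $b^A$, converge in distribution to a centered normal vector with nonsingular covariance.*

**Assumption 3.** *For random sequences $\theta_n$: (i) $\theta_n-\theta_0=O_p(n^{-1/2})$ implies $L_n(\theta_n)-\inf L_n=O_p(n^{-1})$; (ii) $L_n(\theta_n)-\inf L_n=o_p(1)$ implies $\theta_n\to_p\theta_0$.*

**Remark 2** (Discussion of assumptions)**.** *Assumption 1 is the usual linear expansion of a quasi-likelihood estimator. Assumption 2 is a central limit theorem, and imposes no nonsingularity across candidates with the same limit. Assumption 3 is needed only for statements about $\hat w$. None of them requires independence or a correctly specified quantile.*

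**Lemma 2.** *Gaussian designs with fixed $p$ satisfy Assumptions 1–3. Moreover, for any $n$, $p$ and $A$, let $\sigma_A^2=\sigma^2+\|b^A-\theta_0\|_\Sigma^2$ and $0<t\le\sigma$. With probability at least $1-C\sigma_A^2|A|/(nt^2)$, where $C$ is an absolute constant,*
$$L_n(\theta)\ge L_n(b^A)+\frac{t^2}{14\sigma_A}\quad\text{for all }\theta\in\mathbb R^A\text{ with }\|\theta-b^A\|_\Sigma\ge t.\tag{4}$$

The first theorem settles when selection is possible.

**Theorem 1.** *Under Assumptions 1–2, $\mathcal M$ recovers $\theta_0$ if and only if*
$$\theta_0=b(w^0)\quad\text{for some }w^0\in\mathcal W\text{ supported on the core }\mathcal C.\tag{5}$$
*In that case some selection consistent rule is $\sqrt n$-consistent.*

Condition (5) holds when $S$ is a candidate. For the $p$ univariate candidates, it requires each relevant univariate slope to have the sign of $\theta_{0j}$ and at least its magnitude. It also holds whenever the core contains a correct model, however many redundant predictors that model has.

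**Theorem 2.** *Let Assumption 3 hold and take $P_{n,j}(t)=\lambda_{n,2}\mathbf 1(t\neq0)$, with $\lambda_{n,2}\to\infty$, $\lambda_{n,2}=o(n)$ and $\lambda_{n,1}=o(\lambda_{n,2})$. If $w_n$ is any $\sqrt n$-consistent rule, then $\hat w$ is consistent and*
$$P\{\operatorname{supp}\hat\theta(w_n)=S,\ \operatorname{supp}\hat\theta(\hat w)\ne S\}\to0 .$$

Theorems 1 and 2 show that criterion (1) can attain selection consistency whenever (5) holds, without knowledge of the core.

Next, consider nested candidates $A_1\subset\dots\subset A_M$. Suppose that a smallest correct candidate $A^*$ exists and that $D=A^*\setminus S$ has $d\ge1$ elements. Let $Z$ be the normal limit of $\sqrt n(\hat\theta^{A^*}-\theta_0)$. Let $K\subseteq\mathbb R^D$ be the convex cone generated by the vectors $b^A_D$ of the underfitted candidates, with $K=\{0\}$ if there are none.

**Theorem 3.** *In this nested setting, let Assumptions 1–3 hold and $b^{A_1}\ne0$. Every consistent rule satisfies*
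$$\limsup_{n\to\infty}P\{\operatorname{supp}\hat\theta(w_n)=S\}\le\pi^*:=P(Z_D\in K),$$
*and the rule $\hat w$ of Theorem 2 attains the limit $\pi^*$. If $K=\mathbb R^D$, then $\pi^*=1$. Otherwise $\pi^*\le1/2$.*

For example, take three positively equicorrelated Gaussian predictors and the candidates $\{1\}$, $\{1,2\}$, $\{1,2,3\}$. By (3), $\pi^*=1$ for $\theta_0=(0,2,-1)'$, although the true model is not listed. For $\theta_0=(0,2,1)'$, we get $\pi^*=1/2$. The next result shows how quickly the second case deteriorates with $d$.

**Theorem 4.** *Consider a Gaussian design with $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, $0<\rho<1$, $\theta_0\ge0$, and candidates $A_m=\{1,\dots,m\}$, $m\le p$. Let $\Delta_n$ be the largest number of zeros in $\hat\theta_D(w)$ over all $w\in\mathcal W$ with $\max\operatorname{supp}\hat\theta(w)=\max S$ (zero if there is no such $w$). Then $\Delta_n$ converges in distribution to the length $\Delta$ of the longest decreasing subsequence of positive terms of $(Z_j)_{j\in D}$. Furthermore,*
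$$\limsup_{n\to\infty}P\{\operatorname{supp}\hat\theta(w)=S\text{ for some }w\in\mathcal W\}\le\frac1{2^d\,d!},$$
*and $\Delta/\sqrt{2d}\to_p1$ as $d\to\infty$.*

## 4 Candidate Models for High Dimensional Data

We now ask how many candidates are needed when nothing is known about $S$. A *one-factor design* is a Gaussian design with $\Sigma=\operatorname{diag}(\delta_1,\dots,\delta_p)+\gamma\gamma'$, where all $\delta_j>0$ and $\gamma_j\ne0$. The *factor exposure* of the response is $\gamma'\theta_0$. For $p\ge3$, define
$$\mathcal M^\circ=\{F\}\cup\{F\setminus\{j\}:j\in F\}\cup\{\{j\}:j\in F\}.$$
This set has $2p+1$ members and does not depend on $\Sigma$.

**Theorem 5.** *In a one-factor design, $\mathcal M^\circ$ recovers every $\theta_0$ with $\gamma'\theta_0\ne0$. If $p\ge6$, every other candidate set with this property has more than $2p+1$ members.*

The exception $\gamma'\theta_0=0$ comes only from the upper bound on the weights. In that case, the weights $\Sigma_{jj}/\delta_j>1$ on the univariate models in $S$ would reproduce $\theta_0$.

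With $\mathcal M^\circ$, the counting penalty can be replaced by the adaptive LASSO of Zou (2006). Minimizing (1) is then a linear program, and $p$ may diverge.

**Assumption 4.** *The design is one-factor, $p\ge3$ and $p^3/n\to0$. The quantities $\sigma$, $\delta_j$, $|\gamma_j|$ and the nonzero $|\theta_{0j}|$ stay in a fixed compact subset of $(0,\infty)$, and $|\gamma'\theta_0|$ is bounded away from zero.*

**Theorem 6.** *Under Assumption 4, take $\mathcal M=\mathcal M^\circ$, $\lambda_{n,1}=o(n/p)$ and $P_{n,j}(t)=\sqrt n\,t/|\hat\theta^F_j|^3$, with $0/0=0$. Then*
$$\|\hat\theta(\hat w)-\theta_0\|_\Sigma\to_p0\qquad\text{and}\qquad P\{\operatorname{supp}\hat\theta(\hat w)=S\}\to1 .$$

Theorem 6 places no restriction on $|S|$ and needs no agreement between univariate and multivariate signs.

The situation reverses when partial correlations are sparse. Suppose that $p\ge2$ and that $\Omega=\Sigma^{-1}$ has nonpositive off-diagonal entries. Call $j$ and $l$ *neighbors* if $\Omega_{jl}<0$, and suppose that the resulting graph is connected. The *autoregressive design* $\Sigma_{jl}=\rho^{|j-l|}$, $0<\rho<1$, is an example whose graph is a path.

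**Theorem 7.** *(i) For each such Gaussian design there is $\epsilon_0>0$ with the following property. Suppose that $S$ contains a predictor $c$ and all its neighbors, that $\theta_{0j}>0$ on $S\setminus\{c\}$, and that*
$$-\epsilon_0\min_{j\in S\setminus\{c\}}\theta_{0j}<\theta_{0c}<0.\tag{6}$$
*Then $\mathcal M$ recovers $\theta_0$ if and only if $S\in\mathcal M$.*

*(ii) In the autoregressive design one may take $\epsilon_0=\rho/2$. A candidate set that recovers almost every coefficient vector on each support has*
$$M\ge2^p\{1-(7/8)^{\lfloor p/3\rfloor}\}.$$

*(iii) In the autoregressive design with $p\ge4$, for any $\mathcal M$ there is $\theta_0\in\{0,1,-\rho/4\}^p$ at which every consistent rule satisfies*
$$\limsup_{n\to\infty}P\{\operatorname{supp}\hat\theta(w_n)=S\}\le M(2/3)^{\lfloor p/2\rfloor-1}.$$

Part (ii) says that averaging saves only a vanishing fraction of the models needed for exhaustive selection. By part (iii), even a fixed positive success probability takes exponentially many candidates.

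**Remark 3.** *Suppose that the factor is itself a predictor: $x_1=f$ and $x_j=f+u_j$ for $j\ge2$, with independent normal $f,u_2,\dots,u_p$. The graph is then a star. Part (i) forces all $2^{p-1}-1$ sets containing $x_1$ and another predictor to be candidates, against $2p+1$ when the factor is latent.*

## 5 A Simulation Design Revisited

DGP 2, Setting I, of Bao et al. (2023) has nine normal predictors with common correlation $0.75$, independent normal errors, nine nested candidates, and $\theta_0$ proportional to $(3,0,0,1.5,0,0,7,0,0)'$. Theorem 4 applies with $D=\{2,3,5,6\}$. The limiting probability that *any* weight vector gives the true support is therefore at most
$$\frac1{2^4\,4!}=\frac1{384},$$
whatever the quantile, the signal-to-noise ratio or the penalty.

This does not conflict with the forecasting gains reported there, but it shows that exact selection is essentially unavailable with those candidates in large samples. By Theorem 6, the nineteen candidates in $\mathcal M^\circ$ raise the limiting probability to one.

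## 6 Conclusion

Whether an average can select predictors is determined by the omitted variable biases of its candidates, through condition (5). In Gaussian designs the required number of candidates is linear in $p$ under one latent factor with nonzero exposure, and nearly $2^p$ under autoregressive correlations.

The lower bounds are worst-case over coefficients and concern candidate sets fixed in advance. Data-driven screening can evade them, since it may find the true model first. We do not claim that $p^3/n\to0$ is sharp, or that the selected coefficients have oracle efficiency. Both questions deserve further study.

## Appendix

We abbreviate "with probability approaching one" to w.p.a.1. Inequalities between vectors are coordinatewise.

**Proof of Lemma 1.** A finitely generated cone is the whole space exactly when no nonzero vector has a nonnegative inner product with all its generators. Hence the algorithm stops exactly when $\mathcal G$ is balanced. Each round removes at least one element of $U(\mathcal G)$.

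Let $\mathcal B\subseteq\mathcal G$ be balanced, and let $u$ be found in Step 2. Since $u'b^A\ge0$ on $\mathcal B$, the vector $u$ vanishes on $U(\mathcal B)$. Thus no member of $\mathcal B$ is deleted. □

**Proof of Lemma 2.** Define
$$V_A(t)=\sup_{v\in\mathbb R^A,\ \|v\|_\Sigma\le t}|(L_n-L)(b^A+v)-(L_n-L)(b^A)|.$$
The function $\rho_\tau$ is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, with independent random signs $r_i$,
$$\mathbb EV_A(t)^2\le16\,\mathbb E\sup_v\Big|\frac1n\sum_ir_ix_i'v\Big|^2=\frac{16t^2|A|}n.\tag{A.1}$$
For $v\in\mathbb R^A$ with $\|v\|_\Sigma=t\le\sigma$, (2) yields
$$L(b^A+v)-L(b^A)=(2\pi)^{-1/2}\{(\sigma_A^2+t^2)^{1/2}-\sigma_A\}\ge t^2/(7\sigma_A).$$
Markov's inequality proves (4) on this sphere, and convexity extends it outside. Taking $A=F$ gives Assumption 3(ii) and the $\sqrt n$-consistency of $\hat\theta^F$. Assumption 3(i) then follows from (2) and (A.1) with $t$ of order $n^{-1/2}$.

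For i.i.d. data and a convex loss, the expansion in Assumption 1 holds if the subgradient is square integrable near the unique population minimizer and the risk has a positive definite Hessian $H_A$ there (Niemiro, 1992). Here $\|\psi_i\|\le\|x_i\|$ and $H_A=\Sigma_{AA}/(\sqrt{2\pi}\sigma_A)$.

For Assumption 2, only nonsingularity needs proof. Suppose that $\sum_lv_l'x\{\tau-\mathbf 1(y\le x'\beta_l)\}$ is almost surely constant, with the $\beta_l$ distinct. For almost every $x$, the points $x'\beta_l$ are distinct and $y$ has a positive conditional density. Each jump $v_l'x$ must vanish, so every $v_l=0$. □

**Proof of Theorem 1.** *Sufficiency.* Put $U=U(\mathcal C)$. If $U$ is empty, take $w_n=w^0$. Otherwise, balance gives
$$2r:=\min_{u\in\mathbb R^U,\ \|u\|=1}\ \max_{A\in\mathcal C}u'b^A>0 .$$
The same expression with $\hat\theta^A$ in place of $b^A$ is at least $r$ w.p.a.1. The convex hull of $\{\hat\theta^A_U:A\in\mathcal C\}$ then contains the ball of radius $r$ about zero. Consequently, some $h\ge0$ supported on $\mathcal C$ satisfies
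$$\hat\theta_U(h)=-\hat\theta_U(w^0),\qquad\|h\|_1\le\|\hat\theta_U(w^0)\|/r=O_p(n^{-1/2}).$$
The rule $w_n=(w^0+h)/(1+\|h\|_1)$ lies in $\mathcal W$. It has $\hat\theta_N(w_n)=0$ w.p.a.1 and $\hat\theta(w_n)=\theta_0+O_p(n^{-1/2})$.

*Necessity.* Let $u^{(t)}$ be the vector used in round $t$ of Algorithm 1. Let $E_n$ be the event that $u^{(t)\prime}(\hat\theta^A-b^A)>0$ for every $t$ and every $A$ deleted in round $t$. We claim that $\liminf P(E_n)>0$.

By Assumptions 1–2 and the portmanteau theorem, it suffices to show that the open set of stacked vectors $g=(g(\beta))_\beta$ satisfying all the inequalities
$$u_A^{(t)\prime}H_A^{-1}g(b^A)_A>0$$
is nonempty. Take $g(\beta)=\sum_s\epsilon^su^{(s)}$ for every $\beta$. A model deleted in round $t$ has $u^{(s)}_A=0$ for $s<t$ and $u_A^{(t)}\neq0$. The left side therefore equals
$$\epsilon^t\{u_A^{(t)\prime}H_A^{-1}u_A^{(t)}+O(\epsilon)\},$$
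which is positive for small $\epsilon>0$. This proves the claim.

On $E_n$, let $w\in\mathcal W$ satisfy $\hat\theta_N(w)=0$. Suppose inductively that the models deleted before round $t$ have weight zero. The models surviving round $t$ have $u^{(t)}_A=0$, so
$$0=u^{(t)\prime}\hat\theta(w)=\sum_{A\text{ deleted in round }t}w_A\,u^{(t)\prime}\hat\theta^A .$$
In this sum $u^{(t)\prime}\hat\theta^A>u^{(t)\prime}b^A\ge0$, so these weights vanish too. Hence $w$ is supported on $\mathcal C$.

If (5) fails, compactness keeps $b(w)$ a fixed distance from $\theta_0$ for all such $w$. Since $\sup_{\mathcal W}\|\hat\theta(w)-b(w)\|=o_p(1)$, no rule is selection consistent. □

**Proof of Theorem 2.** Both penalties are uniformly $o(n)$. Thus $G_n(\hat w)\le G_n(w_n)$ and Assumption 3 imply that $\hat w$ is consistent, and $\operatorname{supp}\hat\theta(\hat w)\supseteq S$ w.p.a.1. If this inclusion is strict while $\operatorname{supp}\hat\theta(w_n)=S$, the same comparison gives
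$$\lambda_{n,2}\le n\{L_n(\hat\theta(w_n))-\inf L_n\}+\lambda_{n,1}Mp .$$
The right side is $o_p(\lambda_{n,2})$, so this event has vanishing probability. □

**Proof of Theorem 3.** If $A_m\supsetneq A^*$ and $j\in A_m\setminus A_{m-1}$, then $\sqrt n\hat\theta_j^{A_m}$ has a nondegenerate normal limit. These estimates are therefore nonzero w.p.a.1. Considering the largest model with positive weight shows that, w.p.a.1, no average with support $S$ uses a model larger than $A^*$.

Among weights using no such model, only $e_{A^*}$ solves $b(w)=\theta_0$. Indeed, a coordinate in $S$ that first appears in $A^*$ gives $w_{A^*}=1$. The distinct values of the $b^{A_m}$ are linearly independent, because $b^{A_1}\neq0$ and, by uniqueness, each new value has a nonzero coordinate outside the preceding model. So the other weights vanish.

Given a consistent rule, replace it by $e_{A^*}$ whenever its support differs from $S$. This preserves consistency and does not lower the selection probability. Compactness now gives $w_n\to_pe_{A^*}$, and hence
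$$\sqrt n\,\hat\theta_D(w_n)=\sqrt n\,b_D(w_n)+\sqrt n\,\hat\theta_D^{A^*}+o_p(1),\qquad b_D(w_n)\in K .$$
Selection forces $-\sqrt n\hat\theta^{A^*}_D$ to lie within $o_p(1)$ of the closed set $K$. The upper bound follows from the symmetry of $Z$.

For attainment, let $I$ range over the sets of $d$ underfitted candidates for which $B_I=(b^A_D)_{A\in I}$ is nonsingular. By Carathéodory's theorem, $K$ equals $\bigcup_I\{z:B_I^{-1}z>0\}$ up to a null set. With $\hat B_I$ the estimate of $B_I$, put $h_I=-\hat B_I^{-1}\hat\theta_D^{A^*}$. Jointly, $\sqrt nh_I\to_d-B_I^{-1}Z_D$, so some $h_I$ is positive with probability at least $\pi^*-o(1)$.

On that event use $(e_{A^*}+h_I)/(1+\|h_I\|_1)$, and otherwise use $e_{A^*}$. This rule is $\sqrt n$-consistent and selects $S$ with probability at least $\pi^*-o(1)$. Theorem 2 transfers the bound to $\hat w$. Finally, a cone $K\ne\mathbb R^D$ lies in a half-space through zero, which has probability $1/2$. □

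**Proof of Theorem 4.** Put $m^*=\max S$. As in the preceding proof, w.p.a.1 the admissible weights are those with $w_{A_{m^*}}>0$ and no weight on larger models. Rescaling $w$ does not alter the zeros of $\hat\theta(w)$. Thus a set $J=\{j_1<\dots<j_r\}\subseteq D$ can be set to zero exactly when
$$-\sqrt n\,\hat\theta_J^{A_{m^*}}\in\operatorname{cone}\{\hat\theta_J^{A_m}:j_1\le m<m^*\}.$$
By (3), the generators converge to positive multiples of the indicators of $J\cap A_m$. These generate $\{z:z_{j_1}\ge\dots\ge z_{j_r}\ge0\}$.

The map $(z,V)\mapsto\mathbf 1\{z\in\operatorname{cone}(V)\}$ is continuous wherever $z$ is off the boundary of the cone and every column of $V$ has a positive first entry. An interior point lies inside a simplex with vertices in the cone, and this survives small perturbations. Conversely, if $V_n\to V$ and $V_nh_n\to z$ with $h_n\ge0$, the first entry bounds $h_n$, so $z\in\operatorname{cone}(V)$. The continuous mapping theorem, applied jointly over $J$, and the symmetry of $Z$ give $\Delta_n\to_d\Delta$.

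The covariance of $Z_{A^*}$ is proportional to $\Sigma_{A^*A^*}^{-1}$. Hence $Z_D$ is exchangeable with negative correlations. By Slepian's inequality, normal orthant probabilities increase with the correlations, so
$$P(\Delta=d)=P(Z_D>0)/d!\le1/(2^dd!).$$
Exact selection implies $\Delta_n=d$, which proves the probability bound.

For the same reason, the number $\nu$ of positive terms has mean $d/2$ and variance at most $d/4$. Given their positions, these terms are in uniformly random order. The longest decreasing subsequence of a uniform permutation of $\nu$ items has length $(2+o_p(1))\sqrt\nu$ (Logan and Shepp, 1977; Vershik and Kerov, 1977). Thus $\Delta/\sqrt{2d}\to_p1$. □

**Proof of Theorem 5.** Change the sign of $\gamma$ if necessary and replace $x_j$ by $x_j/\gamma_j$. We may then assume $\gamma=\mathbf 1$ and $T=\sum_j\theta_{0j}>0$. By (3),
$$b_j^{\{j\}}=\theta_{0j}+(T-\theta_{0j})/(1+\delta_j).\tag{A.2}$$

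*Sufficiency.* If $\theta_0\ge0$, the weights $\theta_{0j}/b_j^{\{j\}}\in(0,1]$ on the univariate models in $S$ satisfy (5). Suppose instead that $\theta_{0c}<0$ for some $c$. On $N$, the univariate models supply positive multiples of all coordinate vectors, and $F\setminus\{c\}$ supplies a strictly negative vector. So $\mathcal M^\circ$ is balanced, and $e_F$ satisfies (5).

*Minimality.* Let $\mathcal M$ have the stated property. If $\theta_0$ is the $j$th coordinate vector, all $\kappa_A\ge0$. Remark 1 and Theorem 1 give $\{j\}\in\mathcal M$.

Next take $|S|\ge2$ and $c\in S$. Let $\theta_0$ equal $1$ on $S\setminus\{c\}$ and $-\epsilon$ at $c$. For small $\epsilon>0$, (3) shows that $b_c^A<0$ only if $A\supseteq S$, and that $\kappa_A<0$ only if $A\cap S=S\setminus\{c\}$. By (5), the core contains a correct model. Taking $S=F$ gives $F\in\mathcal M$. In general, Remark 1 gives
$$S\in\mathcal M,\quad\text{or}\quad A\cap S=S\setminus\{c\}\text{ for some }A\in\mathcal M.\tag{A.3}$$

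Let $\mathcal D=\{F\setminus A:A\in\mathcal M\}$, $J=\{j:\{j\}\notin\mathcal D\}$ and $q=|J|$. If $q=0$, then $\mathcal M\supseteq\mathcal M^\circ$. Suppose that $q\ge1$, and let $t$ count the members of $\mathcal D$ of size two or three.

For distinct $j,c\in J$, (A.3) with $S=F\setminus\{j\}$ forces $\{j,c\}\in\mathcal D$. Hence $t\ge\binom q2$.

Now fix $c\in J$, and let $r$ count the indices $j\ne c$ with $\{c,j\}\notin\mathcal D$. For any two such indices $j,l$, (A.3) with $S=F\setminus\{j,l\}$ puts $\{j,l\}$ or $\{c,j,l\}$ in $\mathcal D$. Hence
$$t\ge(p-1-r)+\binom r2\ge p-2\ge4 .$$
The two bounds give $t>q$, so $M\ge1+p+(p-q)+t>2p+1$. □

**Proof of Theorem 6.** Normalize as in the preceding proof, and write
$$Q(w)=G_n(w)/n=Q_0(w)+\sum_{j\in N}\omega_j|\hat\theta_j(w)| .$$
The penalty slopes satisfy $\omega_j\asymp n^{-1/2}|\hat\theta_j^F|^{-3}$ uniformly over $j\in F$, and $Q_0$ is convex and nonnegative. The constants below do not depend on $n$.

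We have $\sigma_A=O(1)$ when $|A|\ge p-1$, and $\sigma_A=O(p)$ for univariate models. Thus $\sum_{A\in\mathcal M^\circ}\sigma_A^2|A|=O(p^3)$. The eigenvalues of $\Sigma$ are bounded below, so (4) gives
$$\max_{A\in\mathcal M^\circ}\|\hat\theta^A-b^A\|=o_p(1).\tag{A.4}$$
For any one model with $|A|\ge p-1$, (4) gives the error $O_p(\sqrt{p/n})$, which is both $o_p(1/p)$ and $o_p(n^{-1/3})$. Hence $\max_S\omega_j=O_p(n^{-1/2})$, and $\min_N\omega_j\ge\sqrt n$ w.p.a.1. Chebyshev's inequality bounds $\max_jn^{-1}\sum_i|x_{ij}|$ by a constant w.p.a.1, so $L_n$ is $C_0$-Lipschitz in the $\ell_1$ norm.

It suffices to prove that
$$\min_{\mathcal W}Q\le L_n(\theta_0)+o_p(1),\qquad\hat\theta_N(\hat w)=0\ \text{ w.p.a.1}.\tag{A.5}$$
The first statement and (4) with $A=F$ give consistency, so all relevant coefficients are nonzero w.p.a.1.

*Case 1: $\theta_{0c}<0$ for some $c$.* Put $B=F\setminus\{c\}$. By (3), (A.2) and the rates above, there is $C\ge1$ such that, w.p.a.1,
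$$-\frac Cp\le\hat\theta_j^B\le-\frac1{Cp},\quad\hat\theta_j^{\{j\}}\ge\frac1C\quad(j\in N),\qquad\|\hat\theta^F-\theta_0\|_1+\|\hat\theta^B-\theta_0\|_1\le C.$$
Let $\alpha=1/(2C^2)$ and $\eta=\alpha/(2Cp)$. Then also $\|\hat\theta^F_N\|_\infty\le\eta$ w.p.a.1. For $\zeta\in\mathbb R^N$ with $\|\zeta\|_\infty\le\eta$, define weights
$$v_F=1-\alpha,\qquad v_B=\alpha,\qquad v_{\{j\}}=\frac{\zeta_j-\alpha\hat\theta_j^B-(1-\alpha)\hat\theta_j^F}{\hat\theta_j^{\{j\}}}\quad(j\in N),$$
with all others zero. The numerators lie in $[0,2\alpha C/p]$, so $v\in\mathcal W$. Moreover $\hat\theta_N(v)=\zeta$, $\|\hat\theta(v)-\theta_0\|_1\le C+1$ and $v'k\le2p$. Therefore $Q_0(v)\le C_1$ for all such $\zeta$, w.p.a.1.

Given $w\in\mathcal W$ with $z=\hat\theta_N(w)\ne0$, choose
$$\zeta=-\frac{\eta z}{\|z\|_\infty},\qquad t=\frac{\|z\|_\infty}{\eta+\|z\|_\infty},\qquad\bar w=(1-t)w+tv .$$
Then $\hat\theta_N(\bar w)=0$, and convexity gives
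$$Q(\bar w)=Q_0(\bar w)\le Q_0(w)+C_1t\le Q_0(w)+C_2p\|z\|_\infty .$$
Since $p=o(\sqrt n)$, this is less than $Q(w)$, which proves the second statement in (A.5). Taking $w=e_F$ gives
$$\min Q\le Q_0(e_F)+C_2p\|\hat\theta^F_N\|_\infty\le L_n(\theta_0)+\lambda_{n,1}p/n+O_p(p^{3/2}n^{-1/2}),$$
which proves the first.

*Case 2: $\theta_0\ge0$ and $|S|\ge2$.* For $j\in S$, the difference $T-\theta_{0j}$ is bounded away from zero, and so is $b_j^{\{j\}}-\theta_{0j}$. If $A$ contains $j$ and some $l\ne j$, then
$$b_j^{\{j\}}-b^A_j\ge(T-\theta_{0j})\Big(\frac1{1+\delta_j}-\frac1{1+\delta_j+\delta_j/\delta_l}\Big),$$
which is also bounded away from zero.

By (A.4), the weights $\theta_{0j}/\hat\theta_j^{\{j\}}$ on the univariate models in $S$ are feasible w.p.a.1. They reproduce $\theta_0$, which gives the first statement in (A.5) and hence consistency.

Now let $\bar w_{\{j\}}=\hat\theta_j(\hat w)/\hat\theta_j^{\{j\}}$ for $j\in S$, with all other weights zero. W.p.a.1, $\bar w\in\mathcal W$ and
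$$\bar w'k=\sum_A\hat w_A\sum_{j\in A\cap S}\hat\theta_j^A/\hat\theta_j^{\{j\}}\le\hat w'k.\tag{A.6}$$
The vector $\hat\theta(\bar w)$ is $\hat\theta(\hat w)$ with its coordinates in $N$ set to zero. Therefore
$$Q(\bar w)\le Q(\hat w)-(\sqrt n-C_0)\|\hat\theta_N(\hat w)\|_1,\tag{A.7}$$
which forces $\hat\theta_N(\hat w)=0$.

*Case 3: $S=\{j\}$.* The weight $e_S$ gives the first statement in (A.5). Define $\bar w$ as in Case 2. The ratios in (A.6) tend to one uniformly and $p-1\ge2$, so (A.6) and (A.7) still hold. If $\bar w_S>1$, lower it to one. This increases no term of $Q$, since $\hat\theta^S$ minimizes $L_n$ on $\mathbb R^S$. The conclusion follows as before. □

**Proof of Theorem 7.** *(i)* For $j\in A$ and $l\in B=F\setminus A$, let $\phi^A_{jl}=(-\Omega_{BB}^{-1}\Omega_{BA})_{lj}$ be the coefficient of $x_j$ in the regression of $x_l$ on $x_A$. By (2),
$$b_j^A=\theta_{0j}+\sum_{l\notin A}\phi^A_{jl}\theta_{0l}.\tag{A.8}$$
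For large $s$, the matrix $I-\Omega_{BB}/s$ has nonnegative entries and spectral radius below one. Its Neumann series shows that $\phi^A_{jl}\ge0$, with strict inequality exactly when some path from $l$ to $j$ meets $A$ only at $j$.

Let $\phi_-$ and $\phi_+$ be the smallest and largest positive values of these coefficients. Put $\epsilon_0=\min(1,\phi_-)/\max(1,\phi_+)$. By (6) and (A.8), for $j\in A$,
$$b_j^A>0\quad\text{if }j\in S\setminus\{c\},\text{ or if }\phi^A_{jl}>0\text{ for some }l\in S\setminus(A\cup\{c\}).\tag{A.9}$$
Let $R\subseteq S$ consist of $c$ and its neighbors. We record three consequences.

(a) For every $A$ and $j\ne c$, $b^A_j\ge0$. Only $j\in A\cap N$ needs checking. A negative term in (A.8) requires a path from $c$ to $j$ through an omitted neighbor of $c$, and then (A.9) applies.

(b) If $A\supseteq R$, then $b_c^A=\theta_{0c}$ and $b^A_j\ge\theta_{0j}$ for all $j\in A$.

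(c) If $A\not\supseteq R$, then $b^A\ge0$ and $b^A\ne0$. For coordinate $c$, use (A.9). If $A$ meets $S\setminus\{c\}$, then $b^A\ne0$ by (A.9). Otherwise, apply (A.9) at the first point of $A$ on a path from a neighbor of $c$.

Suppose that $w\ge0$ and $b(w)=\theta_0$. Let $\mathcal A=\{A\supseteq R:w_A>0\}$, with total weight $W$. Coordinate $c$, together with (b) and (c), gives $W\ge1$. By (a), $b^A_N=0$ whenever $w_A>0$.

We claim that every member of $\mathcal A$ is correct. Otherwise choose $A\in\mathcal A$ and $l\in S\setminus A$ to minimize the graph distance from $c$ to $l$. Let $j$ be the last point of $A$ on a shortest path from $c$ to $l$. Then $j\ne c$ and $b^A_j>\theta_{0j}$, which rules out $j\in N$. So $j\in S$, and by minimality $j$ belongs to every member of $\mathcal A$. Now (a) and (b) give $b_j(w)>W\theta_{0j}\ge\theta_{0j}$, a contradiction.

The coordinate of a neighbor of $c$ now gives $W=1$, and (c) forces all other weights to vanish. We have shown that
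$$w\ge0,\ b(w)=\theta_0\ \Longrightarrow\ w\text{ is a probability vector on the correct models}.\tag{A.10}$$
By (a) and Remark 1, the core consists of the candidates contained in $S$. Thus (5) holds exactly when $S\in\mathcal M$.

*(ii)* In the autoregressive design, $\phi^A_{jl}$ is nonzero only when $j$ is the nearest member of $A$ on one side of $l$. It then equals
$$\rho^r(1-\rho^{2t})/(1-\rho^{2r+2t}),$$
where $r=|j-l|$ and $t\in[1,\infty]$ is the distance from $l$ to $A$ on the other side. This is below one, decreases as $l$ moves away from $j$, and exceeds $\rho/2$ when $r=1$. With $\epsilon_0=\rho/2$, the negative term in (A.8) is therefore dominated by $\theta_{0j}$ or by the term of an omitted neighbor of $c$. So (A.9) holds, and it was the only use of the value of $\epsilon_0$.

Condition (6) describes an open set of coefficients on $S$. Every set containing three consecutive indices must therefore be a candidate. The proportion of subsets containing none of $\lfloor p/3\rfloor$ disjoint triples is $(7/8)^{\lfloor p/3\rfloor}$.

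*(iii)* Let $E=\{4,6,\dots\}\cap F$ and $N\subseteq E$. Take $c=2$, $\theta_{02}=-\rho/4$, and $\theta_{0j}=1$ elsewhere on $S$. By (A.10) and compactness, a consistent rule has underfitted weights tending to zero and correct weights whose sum tends to one.

For $j\in N$, row $j$ of $\Omega$ is supported on $S\cup\{j\}$. It therefore coincides with row $j$ of $\Sigma_{AA}^{-1}$ for every correct $A\ni j$. By Lemma 2, $\sqrt n\hat\theta_j^A=Z_{n,j}+o_p(1)$ for these models, where $Z_{n,j}=\sqrt n\hat\theta^F_j$. Since $\Omega_{NN}$ is diagonal, the $Z_{n,j}$ have independent centered normal limits. By (a),
$$\sqrt n\,\hat\theta_j(w_n)\ge Z_{n,j}\sum_{A\supseteq S\cup\{j\}}w_{n,A}+o_p(1).$$
W.p.a.1 some correct $A$ has weight at least $1/(2M)$, and selection then forces $Z_{n,j}\le o_p(1)$ for all $j\in A\setminus S$. Hence
$$\limsup_{n\to\infty}P\{\operatorname{supp}\hat\theta(w_n)=S\}\le\sum_{A\in\mathcal M}\mathbf 1(A\supseteq S)\,2^{-|A\setminus S|}.$$

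Finally, place each $j\in E$ in $S$ independently with probability $1/3$. In the expectation of a summand, $j$ contributes the factor $\frac13+\frac23\cdot\frac12=\frac23$ if $j\in A$, and $\frac23$ if $j\notin A$. The expected sum is at most $M(2/3)^{|E|}$, where $|E|=\lfloor p/2\rfloor-1$. Some choice of $S$ therefore satisfies the stated bound. □
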